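\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\MLE}{\operatorname{MLE}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{que}[thm]{Question}

\begin{document}

\title[The Swiss Francs Problem for Arbitrary Tables]{The 100 Swiss Francs Problem for Arbitrary Tables: Finite in Rank Two, Universal in Rank Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We maximize the likelihood of a contingency table over probability matrices of rank at most $r$. For $r=2$, every table has only finitely many optimal fits, with no genericity assumption. For each $r\ge 3$, every compact semialgebraic set defined over the rationals is homeomorphic to the set of maximizers of some table.
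\end{abstract}
\maketitle

\section{The problem and its statistical background}

A \emph{table} is an $m\times n$ matrix $U=(u_{ij})$ of nonnegative integers with no zero row or column. Let $\V_r$ be the set of nonnegative $m\times n$ matrices $P=(p_{ij})$ with sum $1$ and rank at most $r$. The problem is to maximize
\[
L(P)=\prod_{i,j}p_{ij}^{u_{ij}}
\]
over $\V_r$. We write $\MLE_r(U)$ for the set of global maxima. Sturmfels' 100 Swiss Francs problem \cite{St,FHRZ} is the case $r=2$ for the $4\times4$ table with $4$ on the diagonal and $2$ elsewhere. Zhu, Jiang and Gao \cite{ZJG} solved it. There are three maxima, one for each way of splitting the four states into two pairs. We ask what the answer can look like for other tables and other ranks.

The set $\V_2$ is the latent class model with two observed variables and two classes. For larger $r$, the set $\V_r$ is the rank-constrained model of Hauenstein, Rodriguez and Sturmfels \cite{HRS}. It contains the model with $r$ classes and has the same Zariski closure. The parameters of these models are well known to be unidentifiable, so the quantity one hopes to estimate is $P$ itself. Call a cell $(i,j)$ \emph{observed} if $u_{ij}>0$, and call the list of entries of $P$ in the observed cells the \emph{fit} of $P$. The usual exact method lists all solutions of the likelihood equations and compares them. It presupposes that the list is finite.

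For a \emph{generic} table, $L$ has finitely many complex critical points of rank $r$, and their number is the ML degree \cite{HKS}. These degrees were computed for small formats in \cite{HRS}, and Draisma and Rodriguez \cite{DR} proved a duality between them. The ML degree $d(m,n)$ in rank two was determined recursively by Rodriguez and Wang \cite{RW}. Generic results do not apply to a specified table, however, and symmetric tables are the most likely to be exceptional. For instance, the best rank two approximations of the Swiss Francs table in the least squares sense form a whole projective plane. Curves of likelihood maxima are also known in phylogenetics \cite{CHHP}. Special families of $4\times 4$ tables have been treated by certified or symbolic computation \cite{HRS,KRS}.

Our first result says that in rank two there are no exceptional tables. A \emph{complex critical point} is a critical point of $L$ on the manifold of complex matrices with rank exactly two, sum $1$ and no zero entry. The multiplicity of an isolated one is the number of critical points into which it splits under a small generic change of $U$. Local maxima are always assumed to have $L>0$.

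\begin{thm}\label{finite}
Let $U$ be any $m\times n$ table with $2\le m\le n$.
\begin{enumerate}
\item The local maxima of $L$ on $\V_2$ have only finitely many fits.
\item If $U$ is positive, then there are finitely many complex critical points. Counted with multiplicity, their number is at most $d(m,n)$, with equality if and only if $\rank U=m$.
\end{enumerate}
\end{thm}

One rank higher, the situation is the opposite. We say that a compact set $S\subset\R^d$ is \emph{semialgebraic over $\mathbb{Q}$} if it is a finite union of sets $\{h_1\ge0,\dots,h_k\ge0\}$, where the $h_i$ are polynomials with integer coefficients.

\begin{thm}\label{universal}
Let $r\ge3$, and let $S\subset\R^d$ be nonempty, compact and semialgebraic over $\mathbb{Q}$. There are a table $U$, observed cells $(i_k,j_k)$ and rational numbers $\alpha_k,\beta_k$, $1\le k\le d$, such that
\[
P\longmapsto(\alpha_k+\beta_k\,p_{i_kj_k})_{k=1}^d
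\]
is a homeomorphism from $\MLE_r(U)$ onto $S$.
\end{thm}

So the number of optimal fits is finite for all tables if and only if $r\le2$. In rank three the maximizers can form a circle, a Klein bottle, or any finite simplicial complex. Taking $S$ to be a point shows that an entry of a unique maximizer can generate any prescribed real number field. The construction also determines the complexity of the problem. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities.

\begin{cor}\label{etr}
Given a table $U$ written in unary and a rational number $\lambda$, it is $\exists\R$-complete to decide whether $\max_{\V_3}L\ge\lambda$.
\end{cor}

Theorem \ref{universal} is modeled on the universality theorems for point configurations and linkages \cite{Mn,KM}. The closest result of this kind for matrices that we know is Shitov's \cite{Sh}. It concerns the exact nonnegative factorizations of a fixed matrix, and the rank grows with $S$. Here the rank is fixed and the optimal matrix itself moves. In fixed rank, Vandaele \cite{Va} recently proved that rank two nonnegative approximation is NP-hard for the least squares loss.

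Section \ref{general} collects facts valid in every rank, and Section \ref{two} proves Theorem \ref{finite}. Sections \ref{frame}--\ref{tables} treat rank three, and Section \ref{higher} passes to higher rank. We close with some comments and a question.

\section{Proof of the theorems}

\subsection{General properties}\label{general}

We write $u_{i+},u_{+j},p_{i+},p_{+j}$ for row and column sums, $N$ for the sum of all $u_{ij}$, and $\mathbf 1$ for a vector of ones. Put
\[
\ell(P)=\sum_{i,j}u_{ij}\ln p_{ij}-N\sum_{i,j}p_{ij}.
\]
Terms with coefficient $u_{ij}=0$ are always omitted. On each ray, $\ell$ is largest at the matrix with sum $1$. So we may maximize $\ell$ over the cone of nonnegative matrices of rank at most $r$, instead of $L$ over $\V_r$. The first assertion below is standard; see \cite{ZJG,DR}.

\begin{lem}\label{margins}
A local maximum $P$ on $\V_r$ has $p_{i+}=u_{i+}/N$ and $p_{+j}=u_{+j}/N$. In every observed cell,
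\begin{equation}\label{lower}
\frac{p_{i+}p_{+j}}{p_{ij}}\le\min(u_{i+},u_{+j}).
\end{equation}
\end{lem}

\begin{proof}
Multiplying row $i$ by $1+\eps$ and differentiating gives $u_{i+}=Np_{i+}$. We also stay in the cone if we add $\eps\ge0$ times the sum of all rows to row $i$. This gives $\sum_ju_{ij}p_{+j}/p_{ij}\le N$. In an observed cell we get $p_{+j}/p_{ij}\le N$, and hence $p_{i+}p_{+j}/p_{ij}\le u_{i+}$. The same arguments apply to columns.
\end{proof}

\subsection{Finiteness in rank two}\label{two}

Let $P$ be a local maximum on $\V_2$. The matrix $P-(P\mathbf 1)(\mathbf 1^tP)$ has zero row and column sums. Its kernel contains $\ker P$ and the vector $\mathbf 1\notin\ker P$, so it has rank at most one. As in \cite{ZJG}, we can therefore write
\begin{equation}\label{form}
p_{ij}=\frac{u_{i+}u_{+j}}{N^2}(1+z_{ij}),\quad z_{ij}=a_ib_j,\quad
\sum_iu_{i+}a_i=\sum_ju_{+j}b_j=0.
\end{equation}
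Let $E$ be the set of cells where $p_{ij}=0$. Call $(\xi,\eta)\in\R^m\times\R^n$ \emph{admissible} if $\xi_i=\eta_j$ for all $(i,j)\in E$. For such a pair, replace $a_i$ by $a_ie^{\eps\xi_i}$ and $b_j$ by $b_je^{-\eps\eta_j}$. The zero entries remain zero, the others remain positive for small $|\eps|$, and the sum of the entries is $1+O(\eps^2)$. Hence
\begin{equation}\label{star}
\sum_{i,j}u_{ij}\frac{z_{ij}}{1+z_{ij}}(\xi_i-\eta_j)=0
\quad\text{for all admissible }(\xi,\eta).
\end{equation}
The key point is that even the complex solutions of \eqref{star} are bounded in the observed cells. For later use, we allow the nonzero $u_{ij}$ in the next lemma to be any real numbers $\ge1$.

\begin{lem}\label{bound}
Let $E$ be a set of unobserved cells. Let $X_E$ be the set of complex matrices $Z$ of rank at most one that satisfy \eqref{star}, with $z_{ij}=-1$ on $E$ and $z_{ij}\neq-1$ in the observed cells. Then $|z_{ij}|\le(2N+2)^{m+n}$ for every $Z\in X_E$ and every observed cell.
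\end{lem}

\begin{proof}
Put $R=2N+2$ and write $z_{ij}=a_ib_j$. Suppose $|z_{kl}|>R^{m+n}$ in an observed cell. Consider the $m+n$ numbers $|a_i|$ and $1/|b_j|$ in $[0,\infty]$. The interval $[1/|b_l|,|a_k|]$ contains an open interval $(\tau,R\tau)$ that avoids all of them. Set $\xi_i=1$ if $|a_i|>\tau$, set $\eta_j=1$ if $1/|b_j|>\tau$, and let the other coordinates be $0$. This pair is admissible, because $|a_i|=1/|b_j|$ on $E$.

If $\xi_i-\eta_j=1$, then $|z_{ij}|\ge R$, so the real part of $z_{ij}/(1+z_{ij})$ exceeds $1/2$. This happens at $(k,l)$. If $\xi_i-\eta_j=-1$, then $|z_{ij}|\le1/R$, so $|z_{ij}/(1+z_{ij})|\le1/(R-1)$. The sum in \eqref{star} thus has real part at least $1/2-N/(2N+1)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}(1)]
The set $X_E$ is constructible. By Chevalley's theorem, its image under a coordinate $z_{ij}$ is finite or cofinite in $\C$. For an observed cell the image is bounded, hence finite. Every local maximum comes from a point of some $X_E$ through \eqref{form}, and there are finitely many sets $E$.
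\end{proof}

For the rest of this subsection $U$ has positive real entries and $2\le m\le n$. We claim that \eqref{form} is a bijection between the complex critical points and the matrices $Z=ab^t\ne0$, with no entry equal to $-1$, that satisfy
\begin{equation}\label{crit}
\sum_j\frac{u_{ij}b_j}{1+a_ib_j}=0\quad(1\le i\le m),\qquad
\sum_i\frac{u_{ij}a_i}{1+a_ib_j}=0\quad(1\le j\le n).
\end{equation}
Indeed, $P$ is critical exactly when $G=(u_{ij}/p_{ij}-N)$ satisfies $GP^t=0$ and $P^tG=0$. The diagonals of these products give the margins of $P$, hence \eqref{form}. The row space of $P$ is spanned by $(u_{+j})_j$ and $(u_{+j}b_j)_j$. Applying $G$ to the second vector gives the first half of \eqref{crit}, and the other half is symmetric.

Conversely, \eqref{crit} implies $\sum_ju_{ij}/(1+z_{ij})=u_{i+}$ and $\sum_iu_{ij}/(1+z_{ij})=u_{+j}$. Summing each half of \eqref{crit} then gives the two linear relations in \eqref{form}. So $P$ has sum $1$ and rank two, and $G$ annihilates its row and column spaces. This proves the claim.

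Equations \eqref{crit} imply the equation in \eqref{star} for all complex $\xi,\eta$. They are scattering equations on a complete bipartite graph \cite{BBFSZ}. The next proof follows the familiar analysis of colliding points for scattering equations \cite{CHY}.

\begin{lem}\label{collide}
Let a sequence of positive real matrices converge to a positive matrix $U$, and choose a solution of \eqref{crit} for each of them. Then no entry $z_{kl}$ tends to $-1$.
\end{lem}

\begin{proof}
Suppose $z_{kl}\to-1$. Scale so that $a_k=1$, and put $t_j=-1/b_j\in\C\cup\{\infty\}$. Then $\rho=|t_l-1|$ is positive and tends to $0$. After passing to a subsequence, each of $|a_i-1|/\rho$ and $|t_j-1|/\rho$ is either bounded or tends to infinity. Let $I\ni k$ and $J\ni l$ index the bounded ones. In \eqref{star} take $\xi_i=1-1/a_i$ for $i\in I$, take $\eta_j=1+b_j$ for $j\in J$, and let the other coordinates be $0$. All these numbers are $O(\rho)$.

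For $(i,j)\in I\times J$ the corresponding term equals $-u_{ij}b_j$, and $b_j\to-1$. If exactly one of $i\in I$ and $j\in J$ holds, then $|a_i-t_j|/\rho\to\infty$ and one of $a_i,t_j$ tends to $1$. Since $z_{ij}/(1+z_{ij})=a_i/(a_i-t_j)$, such a term tends to $0$. In the limit $\sum_{I\times J}u_{ij}=0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}(2)]
Rescaling $U$ does not change \eqref{crit}, so we may apply Lemma \ref{bound} with $E=\emptyset$. Finiteness follows as in part (1).

Let $Y$ be the set of pairs $([a],Z)\in\mathbb{P}^{m-1}\times\C^{m\times n}$ such that all columns of $Z$ lie on the line $[a]$ and no entry of $Z$ is $-1$. It is a complex manifold. Consider the holomorphic form
\[
\omega_U=\sum_{i,j}u_{ij}\frac{dz_{ij}}{1+z_{ij}}
\]
on $Y$. Its zeros with $Z\ne0$ are the complex critical points. Its zeros with $Z=0$ are the points $[a]$ with $a^tU=0$. For generic $U$ there are none of the latter, and there are $d(m,n)$ of the former. These are simple by Sard's theorem, because the $dz_{ij}$ span the cotangent space wherever $Z\neq0$.

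Now let $U$ be positive with $\rank U\ge m-1$. Then $\omega_U$ has finitely many zeros. Under a small change of $U$, each of them splits into nearby zeros of the same total multiplicity. If the changed matrix is real, no other zeros appear: by Lemmas \ref{bound} and \ref{collide}, zeros for positive matrices tending to $U$ have a subsequence converging in $Y$, necessarily to a zero of $\omega_U$. Generic real matrices are dense, so the zeros of $\omega_U$ have total multiplicity $d(m,n)$.

If $\rank U=m$, all these zeros have $Z\ne0$, and equality holds. If $\rank U=m-1$, one of them has $Z=0$, and the inequality is strict. A positive matrix of smaller rank is a limit of positive matrices of rank $m-1$. Its critical points are isolated and persist under perturbation, so the inequality is strict for it too.
\end{proof}

\subsection{A rigid frame in rank three}\label{frame}

The proof of Theorem \ref{universal} has three steps. First, a heavy $4\times4$ block turns the rows and columns of $P$ into points of two polar squares. Next, we encode $S$ by equations between points sliding on the sides of these squares. Finally, we choose the remaining counts so that the likelihood is largest exactly when these equations hold. Through Section \ref{tables}, the constants in $O(\cdot)$ are absolute.

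Define $q_e\in\R^2$ for $e\in\mathbb{Z}/8$ by
\[
q_0=(1,0),\quad q_1=(1,1),\quad q_2=(0,1),\quad q_3=(-1,1),\quad q_{e+4}=-q_e.
\]
Then $\ip{q_e}{q_{e\pm1}}=1$ and $\ip{q_e}{q_{e\pm3}}=-1$. The even points are the vertices of a square $Q$, and the odd points are the vertices of its polar $Q^\circ=[-1,1]^2$.

A table is \emph{framed} if it has four rows labeled by the even $q_e$ and four columns labeled by the odd $q_e$, with the following property. In this $4\times4$ block, the eight cells $(q_e,q_{e\pm1})$ have a common count $W$, and the other eight have count $0$. The block is a multiple of the slack matrix of a square, which also appears in \cite[Example 2.1]{KRS}. Let $K\ge1$ be the sum of all other counts, so that $N=8W+K$.

A \emph{configuration} assigns a point $f_i\in Q$ to each row and a point $g_j\in Q^\circ$ to each column, with the frame rows and columns placed at their labels. Put
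\begin{gather*}
D_{ij}=1+\ip{f_i}{g_j}\in[0,2],\qquad \Phi=\sum_{i,j}u_{ij}\ln D_{ij},\\
\mu=\Big|\sum_iu_{i+}f_i\Big|+\Big|\sum_ju_{+j}g_j\Big|.
\end{gather*}
We normalize the log-likelihood as
\[
\Gamma(P)=\sum_{i,j}u_{ij}\ln\frac{N^2p_{ij}}{u_{i+}u_{+j}}.
\]
A configuration with $\mu=0$ gives a matrix $P\in\V_3$ with $\Gamma(P)=\Phi$, namely
\begin{equation}\label{config}
p_{ij}=\frac{u_{i+}u_{+j}}{N^2}D_{ij}.
\end{equation}

\begin{lem}\label{rigid}
There is an absolute constant $C_0$ with the following property. If $U$ is framed and $W\ge C_0K^4$, then for each $P\in\MLE_3(U)$ there is a configuration with
\[
\Gamma(P)\le\Phi+O(\mu^2/N),
\]
and such that \eqref{config} holds if $\mu=0$.
\end{lem}

\begin{proof}
\emph{Step 1: $P$ is close to the frame.} Let $P_0$ have entry $1/8$ in the eight cells of the frame with count $W$, and $0$ elsewhere. We call these eight cells heavy. The rank of $P_0$ is three. Draw a cell from $P_0$, and replace each of its two indices, independently with probability $1/N$, by a uniformly random one. The resulting distribution lies in $\V_3$. Its entries are at least $N^{-4}$, and its heavy entries are at least $(1-1/N)^2/8$. Comparing its likelihood with that of $P$ gives
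\[
W\sum_{\text{heavy}}\ln(8p_{ij})\ge-4-4K\ln N.
\]
By Pinsker's inequality, $\theta=\|P-P_0\|_1$ satisfies $\theta^2\le(1+K\ln N)/W$. So $\theta K$ and $K^2/N$ are as small as we wish once $C_0$ is large.

The frame block of $P_0$ has entries $\ip{(1,q_e)}{(1,q_{e'})}/16$. Three frame rows of $P$ are therefore a basis of its row space. Write $p_{ij}=\ip{A_i}{B_j}$ with $A_i,B_j\in\R^3$, taking $A_i=(1,q_e)/4$ for these three rows. Then all eight frame vectors are $(1,q_e)/4+O(\theta)$.

The four odd vectors $(1,q_e)$ are in general position. After a linear change of coordinates within $O(\theta)$ of the identity, we may thus assume that the four frame vectors $B_j$ are exact positive multiples of them. Nonnegativity of the frame columns now gives
\[
A_i=x_i(1,f_i),\qquad x_i>0,\quad f_i\in Q,
\]
for every row. Since the frame vectors of each kind are close to a fixed spanning set of $\R^3$, we also have $|A_i|=O(p_{i+})$ and $|B_j|=O(p_{+j})$.

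\emph{Step 2: the frame is exact.} Let $\kappa\le\theta$ be the sum of the entries of $P$ in the eight unobserved cells of the frame. Each frame row contains two of these cells, so its point $f_i$ is within $O(\kappa)$ of its label. Move it to its label. Add $C\kappa|B_j|\,(1,0,0)$ to each $B_j$ outside the frame, where $C$ is a constant large enough that the new $B_j$ has nonnegative product with every even $(1,q_e)$. The resulting matrix $P'$ is nonnegative, has rank at most three, and satisfies
\[
|p'_{ij}-p_{ij}|=O(\kappa\,p_{i+}p_{+j}).
\]
We estimate $\ell(P')-\ell(P)$. The eight unobserved frame entries become zero and contribute $N\kappa$. The derivative of $W\ln p-Np$ is $O(\theta N+K)$ for $p=1/8+O(\theta)$, so the heavy cells contribute $O((\theta N+K)\kappa)$.

Outside the frame block, the products $p_{i+}p_{+j}$ sum to at most $2K/N$, so the linear terms contribute $O(K\kappa)$. By \eqref{lower}, each observed entry there changes by a factor $1+O(K\kappa)$, so the logarithms contribute $O(K^2\kappa)$. In total,
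\[
\ell(P')-\ell(P)\ge\kappa\big(N-O(\theta N+K^2)\big).
\]
As $P$ is optimal, $\kappa=0$. The frame rows are thus at their labels, and nonnegativity gives $B_j=y_j(1,g_j)$ with $y_j>0$ and $g_j\in Q^\circ$. We have obtained a configuration.

\emph{Step 3: the normalization.} Rescale $x$ and $y$ to have sum $1$, and put $\bar f=\sum x_if_i$ and $\bar g=\sum y_jg_j$. Then
\[
p_{ij}=\frac{x_iy_jD_{ij}}{1+\ip{\bar f}{\bar g}}.
\]
Both $x$ and $y$ are within $O(\theta)$, in $1$-norm, of the uniform distribution on the frame. In particular $\bar f,\bar g=O(\theta)$. By Lemma \ref{margins},
\begin{equation}\label{rowmargin}
(1+\ip{\bar f}{\bar g})\,u_{i+}/N=x_i(1+\ip{f_i}{\bar g}).
\end{equation}
Multiply by $f_i$ and sum over $i$, and do the same for the columns. Since $\sum x_if_if_i^t=\frac12I+O(\theta)$ and $\sum y_jg_jg_j^t=I+O(\theta)$, we get
\[
\bar f+\big(\tfrac12I+O(\theta)\big)\bar g=O(\mu/N),\qquad
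\bar g+\big(I+O(\theta)\big)\bar f=O(\mu/N).
\]
This linear system has a bounded inverse for small $\theta$, so $\bar f,\bar g=O(\mu/N)$. Finally,
\[
\Gamma(P)=\Phi+\sum_iu_{i+}\ln\frac{Nx_i}{u_{i+}}+\sum_ju_{+j}\ln\frac{Ny_j}{u_{+j}}-N\ln(1+\ip{\bar f}{\bar g}).
\]
The two sums are nonpositive by Jensen's inequality, and the last term is $O(\mu^2/N)$. If $\mu=0$, then $\bar f=\bar g=0$, and \eqref{rowmargin} and its analogue for columns give \eqref{config}.
\end{proof}

\subsection{Linkages on the two squares}\label{linkages}

For $e\in\mathbb{Z}/8$, \emph{side $e$} is the segment
\[
\gamma_e(t)=(1-t)q_{e-1}+tq_{e+1},\qquad0\le t\le1.
\]
Odd sides belong to $Q$, even sides belong to $Q^\circ$, and $\gamma_{e+4}=-\gamma_e$. The construction rests on the identity
\begin{equation}\label{key}
\frac{1+\ip{\gamma_e(t)}{\gamma_{e+1}(t')}}2+(1-t)t'=1,
\end{equation}
which follows by expanding the inner product. Its two terms will be the probabilities of the two outcomes of a coin. The likelihood of that coin is maximal along a whole curve $(1-t)t'=c$.

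A \emph{linkage} has \emph{nodes} and \emph{hubs}. Each node $\nu$ is assigned to a side and has an unknown $t_\nu\in[0,1]$. Each hub $h$ has an unknown $g_h\in Q^\circ$. There are three kinds of equations, in which $c\in(0,1)$ is rational.
\begin{itemize}
\item A \emph{link} is $(1-t_\nu)t_{\nu'}=c$, for nodes $\nu,\nu'$ on sides $e,e+1$.
\item A \emph{pin} is $t_\nu=c$.
\item A \emph{bar} is the triple of equations $\ip{\gamma_e(t_{\nu_k})}{g_h}=k/4$, $k=-1,0,1$, for a hub $h$ and three nodes on the same odd side $e$.
\end{itemize}

A chain of links imposes a M\"obius relation between its ends, and it can be traversed in either direction. We describe the chains that we need, using the coordinate $z=2t-1$.

A single link with $c=1/4$ advances one side and imposes $z'=z/(1-z)$. Call it $F$.

Let $t_0,t_0'\in(0,1)$ be rational, and take two nodes on side $e$. Joining both to an auxiliary node on side $e-1$, with constants $t_0/2$ and $t_0'/2$, imposes the first relation below. Joining both to a node on side $e+1$, with constants $(1-t_0)/2$ and $(1-t_0')/2$, imposes the second:
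\begin{equation}\label{scal}
\frac{t'}{t}=\frac{t_0'}{t_0},\qquad\qquad\frac{1-t'}{1-t}=\frac{1-t_0'}{1-t_0}.
\end{equation}
In both cases the auxiliary unknown is $1/2$ when $t=t_0$. Apply the first relation with $(t_0,t_0')=(\frac12,\frac23)$ and then the second with $(t_0,t_0')=(\frac23,\frac12)$. This gives a chain $M$ that returns to its side and imposes $z'=2z$.

In the coordinate $1/z$, the chain $F$ subtracts $1$ and $M$ divides by $2$. Reading from left to right, we obtain two more chains.
\begin{itemize}
\item $F,M^{-1},F^{-1}$ returns to its side and imposes $z'=z/(2-z)$.
\item $F,F,M,F^{-1},M^{-1}$ advances one side and imposes $z'=z$.
\end{itemize}
Four repetitions of the last chain form a \emph{tie}. It leads from side $e$ to the opposite side $e+4$ and imposes $t'=t$.

Let $\delta$ be a small negative power of $2$, to be fixed shortly. An \emph{elementary system} is a finite list of constraints on real variables, each of one of the forms
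\begin{equation}\label{elem}
\begin{gathered}
z'=2z,\qquad z'(2-z)=z,\qquad4z''=z+z',\\
z=0,\qquad z=\delta,\qquad z\le0.
\end{gathered}
\end{equation}
It is \emph{small} if all coordinates of all its real solutions lie in $[-\delta,\delta]$.

We attach a linkage to each elementary system. Each variable $z$ gets a node on side $1$, with $t=(1+z)/2$. The first two constraints are imposed by the chains above, and $z=0$ and $z=\delta$ by pins. For $z\le0$, we link the node to a new node on side $2$ with $c=1/2$. The new unknown is $1/(1-z)$, and it lies in $[0,1]$ exactly when $z\le0$.

For $4z''=z+z'$, we use \eqref{scal} to create nodes $\nu_{-1},\nu_1$ on side $1$ with unknowns $t/2$ and $(1+t')/2$. We let $\nu_0$ be the node of $z''$, and add a bar with a new hub. The function $\ip{\gamma_1(\cdot)}{g_h}$ is affine, so the bar forces $t''$ to be the midpoint $(1+t+t')/4$. This says that $4z''=z+z'$. The bar also determines $g_h$, which is $(-\frac12,\frac12)$ when $z=z'=0$.

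Finally we double the linkage. Every node $\nu$ on side $e$ gets a copy $\nu^*$ on side $e+4$, every hub $h$ gets a copy $h^*$, and all equations are copied. For the node $\nu$ of each variable, we add a tie from $\nu$ to $\nu^*$ and a copy of it from $\nu^*$ to $\nu$. Then $*$ is an involution of the whole linkage.

Only finitely many types of chains occur. When all variables are $0$, the unknowns along the chains lie in $(0,1)$ and the hubs lie in the interior of $Q^\circ$, apart from the nodes added for $z\le0$. Fix $\delta$ so small that this remains true for variables in $[-\delta,\delta]$. Then \emph{the solutions of a small elementary system correspond bijectively to the solutions of its linkage}. The constants $c$ come from a fixed finite set.

\begin{lem}\label{symm}
In the linkage of an elementary system, suppose that all links hold with error at most $\eps$ and all bars with error at most $\eps'$. Then $|t_\nu-t_{\nu^*}|=O(\eps)$ for every node, and $|g_h+g_{h^*}|=O(\eps+\eps')$ for every hub.
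\end{lem}

\begin{proof}
All unknowns are bounded, so we may assume that $\eps$ and $\eps'$ are small. In a link, both $1-t$ and $t'$ are then at least $c/2$. Thus $t'=c/(1-t)+O(\eps)$ and $t=1-c/t'+O(\eps)$. These two maps have bounded derivatives where their denominators are at least $c/4$. By induction along a chain of bounded length, its unknowns are within $O(\eps)$ of the values that the exact equations produce from any initial value within $O(\eps)$ of the actual one.

Applied to a tie, this proves the first claim for the nodes of variables. Every other node lies on a chain of bounded length starting at the node of a variable or at its copy. Comparing this chain with its copy proves the first claim in general.

For a bar on side $1$, the affine function $\ip{\gamma_1(\cdot)}{g_h}$ has slope at most $2$ in absolute value, so $|t_{\nu_1}-t_{\nu_{-1}}|\ge1/8$. By the first claim, the affine function $\ip{\gamma_1(\cdot)}{g_h+g_{h^*}}$ is $O(\eps+\eps')$ at these two points. So it is $O(\eps+\eps')$ at $0$ and $1$, where its values are the coordinates of $g_h+g_{h^*}$.
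\end{proof}

The next lemma adapts the known device of expressing multiplication by addition and inversion; compare \cite{AAM}.

\begin{lem}\label{normal}
Let $S\subset\R^d$ be compact and semialgebraic over $\mathbb{Q}$, possibly empty. There are a rational $\rho>0$ and a small elementary system whose solution set is mapped bijectively onto $\rho S$ by its first $d$ coordinates. If $S$ is the common zero set of given quadratic polynomials in the unit ball, the system can be constructed in polynomial time.
\end{lem}

\begin{proof}
We build arithmetic operations by adjoining variables and constraints. Doubling, halving, addition and subtraction are immediate from \eqref{elem}. So are $\varphi(z)=z/(1-z)=2z/(2-2z)$ and its inverse. The identity
\[
\varphi(z)+\varphi(-z)=2\varphi(z^2)
\]
gives squares, and hence products. The maximum of $z$ and $z'$ is the unique $y$ with $z-y\le0$, $z'-y\le0$ and $(z-y)(z'-y)=0$. Minima are obtained by changing signs.

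Each operation has the following two properties. In any real solution, the new variables are determined by the inputs and the output is correct. For inputs near $0$ a solution exists, and its variables are bounded by a constant times the largest absolute value of an input.

Start with variables $z=(z_1,\dots,z_d)$, and produce $\rho=2^{-k}\delta$ from $\delta$ by halving. Let $D\ge1$ bound the degrees of the polynomials $h$ defining $S$. For each of them compute $\rho^Dh(z/\rho)$, which is a homogeneous integer polynomial in $(z,\rho)$. Take the minimum over each piece of $S$ and the maximum over the pieces, and require the result to be nonnegative.

Every real solution has $z\in\rho S$ and is determined by $z$. Apart from the $k$ halvings, the number $T$ of operations does not depend on $k$. For $z\in\rho S$ and large $k$, the values they produce exist and are at most $C^T\rho\max(1,\sup_S|x|)$ in absolute value, with $C$ absolute. For large $k$ this is at most $\delta$, as required. In the quadratic case $T$ is polynomial in the input size, and $k=O(T)$ suffices.
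\end{proof}

\subsection{From linkages to tables}\label{tables}

Fix a small elementary system. Let $n_0$ be the total number of nodes, hubs and equations of its linkage. We construct a framed table with one further row for each node on an odd side, and one further column for each node on an even side and each hub.

In a configuration, a node $\nu$ assigned to side $e$ may sit at any point $v$ of its square. Define $t_\nu,s_\nu\in[0,1]$ by
\begin{equation}\label{coords}
t_\nu=\frac{1+\ip{v}{q_{e+2}}}2,\quad
1-t_\nu=\frac{1+\ip{v}{q_{e-2}}}2,\quad
1-s_\nu=\frac{1+\ip{v}{q_e}}2.
\end{equation}
These are affine coordinates on the square, and $v=\gamma_e(t_\nu)+O(s_\nu)$. Each of the three quantities in \eqref{coords} equals $D_{ij}/2$ for a cell joining $\nu$ to the frame. We write $D_{\nu\nu'}$ for the value in the cell joining $\nu$ and $\nu'$, whichever of the two is the row.

We specify the counts by listing their contributions to $\Phi$. Each node contributes $W_2\ln(1-s_\nu)$. A link and a pin contribute, respectively,
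\begin{gather*}
W_1\big[c\ln\big((1-t_\nu)t_{\nu'}\big)+(1-c)\ln(D_{\nu\nu'}/2)\big],\\
W_1\big[c\ln t_\nu+(1-c)\ln(1-t_\nu)\big].
\end{gather*}
A bar and its copy together contribute
\[
\sum_{k=-1}^1\Big[(4+k)\ln\big(D_{\nu_kh}D_{\nu_k^*h^*}\big)+(4-k)\ln\big(D_{\nu_k^*h}D_{\nu_kh^*}\big)\Big].
\]
Here $W_1,W_2$ are positive integers, and $W_1$ clears the denominators of all constants $c$. The count $u_{ij}$ of a cell outside the frame block is the total coefficient of $\ln D_{ij}$. Thus $\Phi$ is the sum of the listed terms plus a fixed integer multiple of $\ln2$. The table is invariant under $*$, where $q_e^*=q_{e+4}$. For a sufficiently large absolute constant $C$, choose successively
\begin{equation}\label{weights}
W_1\ge Cn_0^2,\qquad W_2\ge Cn_0W_1,\qquad W\ge CK^4.
\end{equation}

Let $\Phi^*$ be the number obtained from $\Phi$ by substituting the intended values. These are $s_\nu=0$; the values $c$ and $1-c$ for the two arguments of the logarithms in a link or pin; and $1\pm k/4$ for a cell with coefficient $4\pm k$ in a bar. This number is defined whether or not the linkage is solvable.

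\begin{lem}\label{exact}
We have $\max_{\V_3}\Gamma\le\Phi^*$, with equality if and only if the linkage has a solution. In that case $\MLE_3(U)$ consists exactly of the matrices \eqref{config} given by its solutions.
\end{lem}

\begin{proof}
A solution gives a configuration with all $s_\nu=0$. By Lemma \ref{symm}, copies sit at opposite points. So $\mu=0$ and $\Phi=\Phi^*$, and the matrix \eqref{config} has $\Gamma=\Phi^*$.

Now take any configuration. Let $\sigma$ be the largest $s_\nu$, let $\eps$ be the largest error in a link or pin, and let $\eps'$ be the largest deviation of a cell of a bar from its intended value. The bar equations hold with error $\eps'+O(\sigma)$. By Lemma \ref{symm}, the positions of a node and its copy have sum $O(\eps+\sigma)$, and those of a hub and its copy have sum $O(\eps+\eps'+\sigma)$. Since the table is invariant under $*$,
\begin{equation}\label{mu}
\mu=O\big(K(\eps+\eps'+\sigma)\big).
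\end{equation}

For $0<w\le2$ and $0\le y\le2$, the inequality $\ln x\le2(\sqrt x-1)$ gives
\begin{equation}\label{gibbs}
w\ln\frac yw\le(y-w)-(\sqrt y-\sqrt w)^2\le(y-w)-\frac{(y-w)^2}8.
\end{equation}
We apply this with $w$ equal to the intended values. In a pin, the two differences $y-w$ have sum $0$. In a link they have sum $O(\sigma)$, by \eqref{key}. For the four cells of a bar and its copy that belong to one value of $k$, their sum is
\[
\ip{f_{\nu_k}+f_{\nu_k^*}}{g_h+g_{h^*}}=O(\eps^2+\eps\eps'+\sigma).
\]
Using also $\ln(1-s)\le-s$, we obtain
\[
\Phi-\Phi^*\le-W_2\sigma-\frac{W_1\eps^2}8-\frac{\eps'^2}2+O\big(n_0(W_1\sigma+\eps^2+\eps\eps')\big).
\]
For any constant $B$ we have $Bn_0\eps\eps'\le\eps'^2/4+B^2n_0^2\eps^2$. So the first two conditions in \eqref{weights} give
\[
\Phi\le\Phi^*-\tfrac14(\sigma+\eps^2+\eps'^2).
\]

Apply this to the configuration that Lemma \ref{rigid} attaches to $P\in\MLE_3(U)$. By \eqref{mu} and the last condition in \eqref{weights},
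\[
\Gamma(P)\le\Phi^*-\tfrac18(\sigma+\eps^2+\eps'^2).
\]
Hence $\Gamma(P)\le\Phi^*$. If equality holds, then $\sigma=\eps=\eps'=0$. The configuration is then a solution of the linkage, it has $\mu=0$, and $P$ is given by \eqref{config}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal} for $r=3$]
Apply the construction to the system of Lemma \ref{normal}. Let $i_k$ be the row of the variable $z_k$, and let $j$ be the frame column $q_{-1}$. The cell $(i_k,j)$ is observed, because the tie of $z_k$ begins with $F$. By \eqref{config} and \eqref{coords}, the matrix of a solution has
\[
p_{i_kj}=\frac{u_{i_k+}u_{+j}}{N^2}(1-z_k).
\]
Thus $z_k/\rho$ is an affine function of $p_{i_kj}$ with rational coefficients. By Lemmas \ref{normal} and \ref{exact}, these $d$ functions define a bijection from $\MLE_3(U)$ onto $S$. It is continuous on a compact set, so it is a homeomorphism.
\end{proof}

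\begin{proof}[Proof of Corollary \ref{etr}]
Write $P$ as a product of an $m\times3$ matrix and a $3\times n$ matrix. As $U$ is given in unary, the question becomes a polynomial system of polynomial size. So it lies in $\exists\R$.

Schaefer \cite{Sch} proved that it is $\exists\R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball. Apply the construction to this zero set. By Lemma \ref{normal} and \eqref{weights}, the format and the counts of $U$ can be taken polynomial in the input size. The threshold
\[
\lambda=e^{\Phi^*}\prod_{i,j}\big(u_{i+}u_{+j}/N^2\big)^{u_{ij}}
\]
is rational and computable in polynomial time. By Lemma \ref{exact}, it is attained exactly when the zero set is nonempty.
\end{proof}

\subsection{Higher rank}\label{higher}

Theorem \ref{universal} for $r>3$ follows by induction from the next lemma, in which $\oplus$ denotes the block diagonal sum.

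\begin{lem}
Let $U$ be a table and $r\ge1$. For all sufficiently large integers $w$,
\[
\MLE_{r+1}\big(U\oplus(w)\big)=\Big\{\frac{NP\oplus(w)}{N+w}:P\in\MLE_r(U)\Big\}.
\]
\end{lem}

\begin{proof}
In this proof constants may depend on $U$, but not on $w$. Multiply a maximizer for $U\oplus(w)$ by $N+w$, and write the result as
\[
\begin{pmatrix}T&x\\y^t&p\end{pmatrix},\qquad\kappa=\|x\|_1+\|y\|_1.
\]
Among nonnegative matrices of rank at most $r+1$, it maximizes
\begin{equation}\label{split}
\sum_{i,j}(u_{ij}\ln T_{ij}-T_{ij})+(w\ln p-p)-\kappa.
\end{equation}
By Lemma \ref{margins}, we have $T_{ij}\le N$, $\kappa\le2N$ and $p\ge w-N$. The middle term of \eqref{split} is largest at $p=w$. Comparison with $\mathbf 1\mathbf 1^t\oplus(w)$ therefore bounds the first term from below. So the observed entries of $T$, and with them its row and column sums, are bounded away from $0$.

The Schur complement $R=T-xy^t/p$ has rank at most $r$ and equals $T+O(\kappa/w)$. For large $w$ its row and column sums are also positive and bounded away from $0$. Hence there is $\tau=O(\kappa/w)$ such that
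\[
R'=R+\tau(R\mathbf 1)(\mathbf 1^tR)\ge T
\]
entrywise. The rank of $R'$ is at most $r$. Passing to $R'\oplus(p)$ increases \eqref{split} by at least $\kappa-O(\kappa/w)$, so $\kappa=0$ for large $w$. Thus every maximizer is block diagonal with $\rank T\le r$. Maximizing the first two terms of \eqref{split} separately finishes the proof.
\end{proof}

\section{Some comments on positive tables}

The last section of \cite{ZJG} considers the $n\times n$ tables with $s$ on the diagonal and $t$ elsewhere. For positive $s\ne t$ they have full rank. By Theorem \ref{finite}, each of them has exactly $d(n,n)$ complex critical points in rank two, counted with multiplicity, in spite of its symmetry. For $n=4$ this number is $191$, which explains the count found numerically for the Swiss Francs table in \cite[Example 3.1]{HRS}. For $n=5$, where the Gr\"obner basis computation in \cite{ZJG} did not terminate, it is $d(5,5)=6776$; see \cite{HRS,RW} for this value.

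The proof of Theorem \ref{finite} also has a consequence for homotopy methods. Along any path of positive real matrices of full rank, no critical point escapes to infinity, acquires a zero entry, or drops in rank. Critical points may still meet one another.

Our results have the following limits. For tables with zeros, Theorem \ref{finite}(1) makes no claim about the unobserved cells. This does not affect the contrast with Theorem \ref{universal}, where $S$ is read off from observed cells. Theorem \ref{universal} concerns the rank, as in Sturmfels' formulation, and not the nonnegative rank. Its tables have zeros, and its maximizers lie on the boundary of the probability simplex. Our proof needs these zeros to keep the nodes exactly on the sides of the squares, so it leaves the following open.

\begin{que}
Is $\MLE_r(U)$ finite for every positive table $U$ and every $r\ge3$?
\end{que}

\end{document}
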